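# Residual-Free Convergence and Round Complexity via Nested PL Inequalities in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Personalized Federated Learning (FL) often alternates between training private heads and training a shared module. The convergence theorem of Xue et al. for one such method, P2FMS, contains a residual that is not shown to vanish. We remove it. We consider nonnegative, interpolating losses that are smooth in each block, with gradient variance bounded by a multiple of the loss. We assume Polyak–Łojasiewicz (PL) inequalities for each head and for the average optimally personalized loss, with condition numbers $\kappa_\theta$ and $\kappa_\omega$. The second inequality replaces a client-wise condition that we show is insufficient. With suitable constant learning rates, P2FMS then converges linearly to zero loss for any numbers of local steps and sampled clients. We also prove a lower bound for all randomized first-order algorithms, which a synchronized variant matches up to an absolute constant. This lower bound concerns high dimension, at least two clients, large condition numbers and small target error $\epsilon$. With exact gradients, full participation and $E_l$ personal steps per round, the optimal number of rounds is $\Theta(\kappa_\omega(1+\kappa_\theta/E_l)\ln(1/\epsilon))$. We obtain matching bounds with noise and client sampling under further conditions that are logarithmic in the number of clients.**

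***Index Terms*—Personalized federated learning, alternating training, Polyak–Łojasiewicz inequality, interpolation, lower bounds.**

## I. Introduction

Clients in an edge network share some patterns in their data and differ in others. A common design therefore combines a shared module with a private head on each client. P2FMS [1] applies this design to traffic forecasting. In each round, a selected client takes $E_l$ Stochastic Gradient Descent (SGD) steps on its head with learning rate $\bar\alpha$. It then takes $E$ steps on the shared module with learning rate $\eta$.

Under interpolation, smoothness and client-wise PL inequalities with constant $\mu$, Theorem 1 of [1] states that the average loss $F_r$ of the $K$ clients after $r$ rounds satisfies

$$\mathbb E F_r\le\Big(1-\frac{\eta\mu}{8}\Big)^r\mathcal L_0+\delta_r,\qquad \delta_r=\Big(1-\frac{\mu\bar\alpha}{2}\Big)^{E_l}\frac1K\sum_{k=1}^K\varepsilon_r^k. \tag{1}$$

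Here $\mathcal L_0$ is the initial loss with optimal heads, and $\varepsilon_r^k$ is the expected suboptimality of the head stored by client $k$. The theorem does not control $\varepsilon_r^k$, so it does not give convergence for a fixed $E_l$. Nor does it describe the effect of client sampling, which leaves most heads out of date. Moreover, client-wise PL inequalities are too weak for (1), as Section V-A shows.

The main difficulty is that an inexact head distorts the gradient of the shared module. The usual estimate bounds this distortion by the distance to an optimal head, and loses a factor $\kappa_\theta$. We use a different argument. A PL function grows quickly in some direction, while the loss with any frozen head bounds the optimally personalized loss from above. Comparing the two shows that a small shared gradient forces either a small loss or a large gain from training the heads.

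Under Assumptions 1–4 below (interpolation, blockwise smoothness, nested PL inequalities and loss-proportional variance), this paper makes three contributions.

- We prove a sharp inequality that relates the loss, the shared gradient and the suboptimality of the heads. It involves neither $\kappa_\theta$ nor a Lipschitz constant between the two blocks (Lemma 2).
- We show that P2FMS with suitable constant learning rates satisfies $\mathbb EF_r\le(1-\eta E\mu_\omega/8)^rF_0$, where $\mu_\omega$ is the PL constant of the average optimally personalized loss. This holds for all $E,E_l\ge1$ and any number of sampled clients (Theorem 1).
- We determine the optimal number of rounds among all randomized algorithms, up to an absolute constant, in the parameter ranges of Theorem 2. In these ranges, adding clients does not reduce the personal gradient budget that each client needs.

## II. Related Work

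Two lines of research bear on these results: analyses of partial personalization, and complexity theory for PL objectives.

### A. Personalized Federated Learning

FedRep [2] converges linearly for linear representations. For general nonconvex losses, Pillutla et al. [3] and Chen et al. [4] prove sublinear stationarity rates, assuming that each block gradient is also Lipschitz in the other block. We use the virtual full participation device of [3]. Mishchenko et al. [5] study personalized interpolation under cocoercivity. Linear rates under interpolation and PL inequalities are known for SGD [6] and decentralized FedAvg [7], in both cases without personal parameters.

### B. Complexity Under PL Inequalities

The distance-based estimate mentioned above is standard in minimax optimization [8], [9]. For two-sided PL games it leads to a dependence $\kappa_x\kappa_y^2$ on the condition numbers. A proximal outer loop reduces this to $\kappa_x\kappa_y$ up to logarithms [10]. For the min-min problem studied here, plain alternation with exact gradients attains the product with no additional logarithm.

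Single-level PL lower bounds are known for deterministic [11], finite-sum and decentralized [12], and bounded-variance [13] oracles. Novoselov et al. [14] characterize FL under interpolation for convex losses without personalization.

The construction closest to ours is due to Pan and Li [15], who treat deterministic algorithms for nonconvex–PL minimax problems. They insert a weighted, terminally gated PL chain into each link of an outer chain [16] through a perspective transformation. Our instance has the same architecture. In addition, it is nonnegative, is PL at both levels of a min-min problem, and resists many cooperating randomized clients. Splitting links by parity follows [17], and hiding progress with noise follows [18], [19].

## III. Background and Problem

Client $k\in\{1,\dots,K\}$ has a loss $\mathcal L_k(\omega,\theta^k)$. The shared parameters $\omega$ and the head $\theta^k$ range over Euclidean spaces. Clients have equal weights, as in the objective of [1]. With $\boldsymbol\theta=(\theta^1,\dots,\theta^K)$, define

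$$F(\omega,\boldsymbol\theta)=\frac1K\sum_k\mathcal L_k(\omega,\theta^k),\qquad h_k(\omega)=\min_\theta\mathcal L_k(\omega,\theta),\qquad H=\frac1K\sum_kh_k .$$

Each round independently selects a uniformly random set of $c$ clients. We write $p=c/K$. The value of $F$ at the server parameters and stored heads after round $r$ is denoted by $F_r$. The letter $C$ denotes absolute constants that may change from line to line.

## IV. The Training Framework

### A. Alternating Training

One round of P2FMS [1, Algorithm 1] has three steps.

- Step 1. *Personal phase:* Each selected client receives $\omega$, takes $E_l$ SGD steps on its stored head with rate $\bar\alpha$, and stores the result.
- Step 2. *Shared phase:* With the new head fixed, the client takes $E$ SGD steps from $\omega$ with rate $\eta$.
- Step 3. *Averaging:* The server averages the $c$ resulting shared vectors.

### B. Synchronized Schedule

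We also use a variant without client drift or outdated heads. If $c=K$, it replaces the $E$ shared steps by one step along the average of $E$ gradient estimates.

If $c<K$, it takes an integer $N\geq1$ and holds $\omega$ fixed for windows of $\lceil8(N+\ln2K)/p\rceil$ rounds. A client spends its first $N$ selections in a window on personal steps. It spends the next $N$ collecting shared gradient estimates at its new head. If every client finishes, the server takes one step along the average estimate. Otherwise the window is discarded and the previous heads are restored.

## V. Further Analysis

### A. Theoretical Analysis

*Assumption 1:* Each $\mathcal L_k$ is nonnegative, the minimum defining $h_k$ is attained, and $H(\omega^*)=0$ for some $\omega^*$.

*Assumption 2:* $\nabla_\omega\mathcal L_k$ is $L_\omega$-Lipschitz in $\omega$, and $\nabla_\theta\mathcal L_k$ is $L_\theta$-Lipschitz in $\theta$.

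*Assumption 3:* For all $k,\omega,\theta$ and every minimizer $\boldsymbol\theta_*$ of $F(\omega,\cdot)$,

$$\|\nabla_\theta\mathcal L_k(\omega,\theta)\|^2\ge\mu_\theta\big(\mathcal L_k(\omega,\theta)-h_k(\omega)\big),\qquad \|\nabla_\omega F(\omega,\boldsymbol\theta_*)\|^2\ge\mu_\omega H(\omega). \tag{2}$$

The condition numbers are $\kappa_\theta=2L_\theta/\mu_\theta\ge1$ and $\kappa_\omega=2L_\omega/\mu_\omega\ge1$.

*Assumption 4:* Gradient estimates are unbiased and use independent samples. Their variances are at most $2\sigma_\theta^2L_\theta\mathcal L_k$ for the head and $2\sigma_\omega^2L_\omega\mathcal L_k$ for the shared module, with $\mathcal L_k$ evaluated at the queried point.

A nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$. Hence nonnegative sample losses that are smooth as in [1] satisfy Assumption 4 with $\sigma_\theta=\sigma_\omega=1$.

The substantive change from [1] is that the second inequality of (2) concerns the average loss, not each client. This change is needed. Take $K=c=2$, $E=1$, exact gradients, $0<s\le1$ and

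$$\mathcal L_{1,2}=\tfrac12(\omega_{(1)}\pm s\,\omega_{(2)})^2+\tfrac12\theta^2 .$$

The assumptions of [1] hold with $L_\omega=\mu=2$ and $L_\theta=1$. From $\omega_0=(0,1)$ and zero heads, we get $\delta_1=0$ and $F_1=(1-\eta s^2)^2\mathcal L_0$. This contradicts (1) when $s^2<1/8$.

Conversely, our condition follows from the contraction of $H$ asserted in [1, Lemma 2]. With exact gradients, optimal initial heads, $c=K$ and $E=1$, that contraction reads $H(\omega-\eta\nabla H(\omega))\le(1-\eta\mu/8)H(\omega)$. Letting $\eta\to0$ gives the second inequality of (2) with $\mu_\omega=\mu/8$.

Rescaling the two blocks leaves the condition numbers and noise levels unchanged. We therefore take $L_\omega=L_\theta=1$ in the next two lemmas and in Appendices A–C.

*Lemma 1:* Under Assumptions 1 and 2, for $v\ne0$,

$$\|\nabla_\omega\mathcal L_k(\omega,\theta+v)-\nabla_\omega\mathcal L_k(\omega,\theta)\|\le\|v\|\Big(15+2\ln\Big(1+\frac{\mathcal L_k(\omega,\theta)}{\|v\|^2}\Big)\Big). \tag{3}$$

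The same bound holds with the blocks exchanged. If the first inequality of (2) also holds, then $h_k$ is differentiable and $\nabla h_k(\omega)=\nabla_\omega\mathcal L_k(\omega,\theta_*)$ for every optimal head $\theta_*$.

Appendix A proves this by the classical dyadic argument for second differences [20]. Under joint smoothness, the differentiability statement is known from [8]. The next lemma is the main tool.

*Lemma 2:* Under Assumptions 1–3, at every $(\omega,\boldsymbol\theta)$,

$$\sqrt{2H/\kappa_\omega}\le\|\nabla_\omega F\|+\sqrt{2(1-1/\kappa_\omega)(F-H)}. \tag{4}$$

Consequently,

$$F/\kappa_\omega\le\|\nabla_\omega F\|^2+2(F-H). \tag{5}$$

Appendix B gives the proof and an example with equality in (4). To state the convergence theorem, put

$$J_\theta=\frac{\kappa_\theta(1+\sigma_\theta^2\kappa_\omega\kappa_\theta)}{E_l},\qquad J_\omega=\frac{\sigma_\omega^2\kappa_\omega}{KE},\qquad \Gamma_0=\frac{1+J_\theta+J_\omega}{p}.$$

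With $B=(1+\kappa_\omega/c)\ln^2(3\kappa_\omega)$, let

$$\Gamma=\Gamma_0+\mathbf 1_{E>1}\sqrt{\kappa_\omega(1+\sigma_\omega^2/E)}+\mathbf 1_{c<K}\frac{B+\sqrt{B\kappa_\theta}}{p}.$$

The two added terms account for client drift and for client sampling with outdated heads.

*Theorem 1:* There is an absolute constant $\gamma>0$ with the following property. Let Assumptions 1–4 hold, let $E,E_l\ge1$ and $1\le c\le K$, and choose $0<\tau\le\gamma/\Gamma$. Then P2FMS with

$$\eta=\frac{\tau}{L_\omega E},\qquad \bar\alpha=\frac{4\kappa_\theta\tau}{pL_\theta E_l}$$

satisfies, for all $r\ge0$,

$$\mathbb EF_r\le\Big(1-\frac{\tau}{4\kappa_\omega}\Big)^rF_0=\Big(1-\frac{\eta E\mu_\omega}{8}\Big)^rF_0. \tag{6}$$

The proof is in Appendix C. Thus $O(\kappa_\omega\Gamma\ln(1/\epsilon))$ rounds reduce the expected loss to $\epsilon F_0$, and $E_l$ need not grow with the accuracy.

### B. Cost Analysis

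We compare this rate with the following class of randomized algorithms. In a round, each selected client makes at most $E_l$ personal and $E$ shared queries. It may choose them adaptively, in any order and at arbitrary points. A query returns the client's exact loss and a gradient estimate for the chosen block. All information may be shared between rounds.

Let $R_\epsilon$ be the smallest number of rounds after which some algorithm outputs a point with $\mathbb EF\le\epsilon F_0$ on every instance of Assumptions 1–4, in every dimension.

*Theorem 2:* For all parameters and $\epsilon\le1/2$, the synchronized schedule gives

$$R_\epsilon\le C\kappa_\omega\Big(\Gamma_0+\mathbf 1_{c<K}\frac{\ln2K}{p}\Big)\ln\frac1\epsilon. \tag{7}$$

There is also an absolute constant $C_0$ with the following property. Suppose that $K\ge2$, that $\kappa_\omega,\kappa_\theta,1/\epsilon\ge C_0$, and that one of these conditions holds:

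- (a) $c=K$ and $\sigma_\theta=0$;
- (b) $c=K$ and $\kappa_\theta\ge C_0\ln2K$;
- (c) $\min\{\kappa_\theta,J_\theta\}\ge C_0\ln2K$.

Then, with absolute implied constants,

$$R_\epsilon=\Theta\left(\frac Kc\Big[\kappa_\omega+\frac{\kappa_\omega\kappa_\theta+\sigma_\theta^2\kappa_\omega^2\kappa_\theta^2}{E_l}+\frac{\sigma_\omega^2\kappa_\omega^2}{KE}\Big]\ln\frac1\epsilon\right). \tag{8}$$

The lower bound holds even if the output $\hat\omega$ only has to satisfy $\mathbb EH(\hat\omega)\le\epsilon F_0$.

Appendix D contains the proof. Within the stated ranges, the theorem has three consequences.

First, unmodified P2FMS is optimal whenever $\Gamma=O(\Gamma_0)$. This includes $c=K$ and $E=1$, for every $E_l$.

Second, under full participation the personal term falls to the communication floor $\kappa_\omega\ln(1/\epsilon)$ precisely when $E_l$ reaches the order $\kappa_\theta(1+\sigma_\theta^2\kappa_\omega\kappa_\theta)$.

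Third, the shared noise term in the bracket is divided by $K$, but the personal noise term is not. Collaboration cannot average away the noise in private heads.

## VI. Discussion

With noisy gradients, Theorem 1 uses a personal learning rate smaller than the one allowed in [1] by a factor of order at least $\kappa_\omega$. The reason is that interpolation holds only at an optimal shared module. Elsewhere, an optimal head can still receive noisy gradients. For example, take the sample loss $\frac12(\theta-x\omega)^2$ with a random sign $x$. The head $\theta=0$ is optimal, yet one SGD step creates the gap $\bar\alpha^2\omega^2/2$. The contraction stated in [1, Lemma 1] therefore also needs a noise term.

Our results have two limitations. We do not determine $R_\epsilon$ outside the ranges of Theorem 2, in particular when $c<K$ and $J_\theta$ is small. Also, the noisy oracle in the lower bound satisfies Assumption 4 but is not built from smooth sample losses. The noise terms in (8) thus do not exclude gains from that additional structure, for example through sample reuse. The exact-gradient lower bound is not affected by this point.

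## VII. Conclusion

Under interpolation, blockwise smoothness, nested PL inequalities and loss-proportional variance, alternating personalized training converges linearly with no residual. The key step is an inequality obtained by following the optimally personalized loss uphill. In the ranges of Theorem 2, a synchronized form of the same alternation is optimal among all randomized first-order algorithms.

## Appendix A: Proof of Lemma 1

Put $s=\|v\|$ and $f=\mathcal L_k(\omega,\theta)$. Fix $u$ with $\|u\|=s$, and define

$$g(a,b)=\mathcal L_k(\omega+au,\theta+bv),\qquad \Delta(a,b)=g(a,b)-g(a,0)-g(0,b)+g(0,0).$$

A second difference of $g$ with step $a$ in one variable has absolute value at most $a^2s^2$. Hence $|\Delta(2a,b)-2\Delta(a,b)|\le2a^2s^2$, and likewise in $b$. It follows that $|\Delta(2a,2a)-4\Delta(a,a)|\le6a^2s^2$. Dividing by $4a^2$ and summing over $a=1,2,\dots,2^{n-1}$ gives

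$$|\Delta(1,1)|\le\tfrac32ns^2+4^{-n}|\Delta(2^n,2^n)|.$$

By nonnegativity and smoothness, $\sqrt{2\mathcal L_k}$ is 1-Lipschitz in each block. The four values in $\Delta(2^n,2^n)$ thus lie in $[0,2f+4^{n+1}s^2]$. Choosing $n=\lceil\log_4(1+f/s^2)\rceil$ gives $|\Delta(1,1)|\le(\frac32n+12)s^2$.

The inner product of $u$ with the gradient difference in (3) is within $s^2$ of $\Delta(1,1)$. Maximizing over $u$ proves (3).

Now let $\theta_*$ be optimal at $\omega$, so that $\nabla_\theta\mathcal L_k(\omega,\theta_*)=0$. By (2) and the exchanged form of (3),

$$0\le\mathcal L_k(\omega+u,\theta_*)-h_k(\omega+u)\le\frac{\kappa_\theta}2\|\nabla_\theta\mathcal L_k(\omega+u,\theta_*)\|^2=o(\|u\|).$$

This proves differentiability and the gradient formula. ∎

## Appendix B: Proof of Lemma 2

We apply a variational argument in the style of Ekeland [21], in the uphill direction. Write $\kappa=\kappa_\omega$. By Lemma 1 and (2), $H$ is differentiable and $\|\nabla\sqrt{2H}\|\ge\kappa^{-1/2}$ wherever $H>0$. We may assume $H(\omega)>0$, since otherwise (4) is trivial.

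Fix $t>0$ and $0<\beta<\kappa^{-1/2}$. Let $u$ maximize $\sqrt{2H(\omega+u)}-\beta\|u\|$ on the ball $\|u\|\le t$. Then $H(\omega+u)\ge H(\omega)>0$. If $u$ were interior, a small move along $\nabla H(\omega+u)$ would increase the objective. Thus $\|u\|=t$, and

$$\tfrac12\big(\sqrt{2H(\omega)}+\beta t\big)^2\le H(\omega+u)\le F(\omega+u,\boldsymbol\theta)\le F+t\|\nabla_\omega F\|+\tfrac12t^2.$$

Letting $\beta\to\kappa^{-1/2}$ gives

$$\sqrt{2H/\kappa}-\|\nabla_\omega F\|\le\frac{F-H}{t}+\frac{(1-1/\kappa)t}{2}.$$

The infimum over $t$ yields (4). Squaring gives $H/\kappa\le\|\nabla_\omega F\|^2+2(1-1/\kappa)(F-H)$, which implies (5). ∎

For sharpness, take $F=\frac{\omega^2}{2\kappa}+\frac{1-1/\kappa}{2}(\omega-\theta)^2$. Equality holds in (4) whenever $\theta\ge\omega>0$ and $\partial_\omega F\ge0$.

## Appendix C: Proof of Theorem 1

Condition on the state $(\omega,\boldsymbol\theta)$ at the start of a round, and let $F,H$ denote the values there. Write $\kappa=\kappa_\omega$, $\alpha=\bar\alpha$ and $\nu=\alpha^2\sigma_\theta^2E_l$. Take $\gamma\le1/8$. From $\tau\le\gamma/\Gamma_0$ we obtain

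$$\tau\le\gamma p,\qquad \alpha\le\frac{4\gamma}{1+\sigma_\theta^2\kappa\kappa_\theta}\le1,\qquad \nu\le\frac{16\gamma\tau}{p\kappa}\le\frac14. \tag{9}$$

*1) Personal phase.* For the analysis, let every client run this phase. The resulting heads $\tilde{\boldsymbol\theta}$ are independent of the selected set $\mathcal C$. Let $f_l$ be the expected loss after $l$ steps and $D_l$ the expected squared norm of the personal gradient, both averaged over clients. Smoothness gives

$$f_{l+1}\le f_l-\frac\alpha2D_l+\alpha^2\sigma_\theta^2f_l. \tag{10}$$

Hence $f_l\le e^\nu F\le2F$ and $f_{E_l}\le f_l+2\nu F$. Summing (10) gives

$$Y:=F-f_{E_l}+2\nu F\ge\frac\alpha2\sum_{l<E_l}D_l\ge0 .$$

We have $D_l\ge2(f_l-H)/\kappa_\theta$ and $\alpha E_l=4\kappa_\theta\tau/p$. Therefore $\tau(f_{E_l}-H)\le pY/4+2\tau\nu F$.

Put $g=\nabla_\omega F(\omega,\tilde{\boldsymbol\theta})$. Applying (5) at $(\omega,\tilde{\boldsymbol\theta})$ and using $f_{E_l}\ge F-Y$ and $\tau\le p/2$, we get

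$$-\frac\tau2\mathbb E\|g\|^2\le-\frac{\tau F}{2\kappa}+\frac{pY}2+2p\nu F. \tag{11}$$

Splitting the displacement of each head into gradients and martingale noise gives

$$\frac1K\sum_k\mathbb E\|\tilde\theta^k-\theta^k\|^2\le2\alpha^2E_l\sum_{l<E_l}D_l+8\nu F\le\frac{16\kappa_\theta\tau}{p}Y+8\nu F. \tag{12}$$

The heads $\boldsymbol\theta^+$ that are actually stored satisfy

$$\mathbb EF(\omega,\boldsymbol\theta^+)=(1-p)F+pf_{E_l}=F-pY+2p\nu F. \tag{13}$$

*2) Shared phase.* Condition on $\tilde{\boldsymbol\theta}$ and $\mathcal C$, and put $\phi_k=\mathcal L_k(\omega,\tilde\theta^k)$. At each point where client $k$ evaluates a shared gradient, its expected loss is at most $2\phi_k$. This is trivial for $E=1$. For $E>1$ it follows from the analogue of (10), because $\eta^2\sigma_\omega^2E\le\gamma^2$. Splitting the displacement as in (12), the expected squared distance from each such point to $\omega$ is at most $8\tau^2(1+\sigma_\omega^2/E)\phi_k\mathbf 1_{E>1}$.

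Write the server update as $u=-\tau(g+s+b+z)$, where:

- $s=\frac1c\sum_{k\in\mathcal C}\nabla_\omega\mathcal L_k(\omega,\tilde\theta^k)-g$ is the sampling error;
- $b$ is the average difference between the true gradients at the local iterates and at $\omega$;
- $z$ is the average of the $cE$ noise terms.

Since $f_{E_l}\le2F$,

$$\mathbb E\|s\|^2\le\frac{4F}{c}\mathbf 1_{c<K},\qquad \mathbb E\|b\|^2\le16\tau^2\Big(1+\frac{\sigma_\omega^2}E\Big)F\,\mathbf 1_{E>1},\qquad \mathbb E\|z\|^2\le\frac{8\sigma_\omega^2F}{cE}.$$

The bound $\tau\le\gamma/\Gamma$ therefore implies

$$3\tau\mathbb E\|b\|^2+2\tau^2\mathbb E(\|s\|^2+\|z\|^2)\le C\gamma\tau F/\kappa. \tag{14}$$

*3) Outdated heads.* Let $e=\nabla_\omega F(\omega,\boldsymbol\theta^+)-g$. This vanishes if $c=K$, so suppose $c<K$. Put $\zeta=1/(64\kappa)$. Since $\ln(1+x^2)\le x$ for $x\ge0$, the right side of (3) is at most

$$\big(15+4\ln(1/\zeta)\big)\|v\|+2\zeta\sqrt{\mathcal L_k(\omega,\theta)}.$$

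Apply this with $v=\tilde\theta^k-\theta^k$. Jensen's inequality, (12) and $1+\kappa/c\le2\kappa$ give

$$16\tau\Big(1+\frac\kappa c\Big)\mathbb E\|e\|^2\le C\tau B\Big(\frac{\kappa_\theta\tau}pY+\nu F\Big)+\frac{\tau F}{16\kappa}\le C\gamma p(Y+\nu F)+\frac{\tau F}{16\kappa}. \tag{15}$$

The last step uses $\tau B\le\gamma p$ and $\tau^2B\kappa_\theta\le\gamma^2p^2$.

*4) Combining the estimates.* By smoothness in $\omega$, the new loss satisfies

$$F^+\le F(\omega,\boldsymbol\theta^+)+\langle g+e,u\rangle+\tfrac12\|u\|^2 .$$

We have $\mathbb E\langle g,s\rangle=0$ and $\mathbb E\langle g+e,z\rangle=0$. For the other terms, use

$$|\langle g,b\rangle|+|\langle g,e\rangle|+|\langle e,b\rangle|\le\tfrac14\|g\|^2+\tfrac52(\|b\|^2+\|e\|^2),$$

$$|\langle e,s\rangle|\le\frac{c}{64\kappa}\|s\|^2+\frac{16\kappa}{c}\|e\|^2,\qquad \tfrac12\|u\|^2\le2\tau^2(\|g\|^2+\|s\|^2+\|b\|^2+\|z\|^2).$$

With $\tau\le1/8$ and (14), these give

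$$\mathbb EF^+\le\mathbb EF(\omega,\boldsymbol\theta^+)-\frac\tau2\mathbb E\|g\|^2+16\tau\Big(1+\frac\kappa c\Big)\mathbb E\|e\|^2+\Big(\frac1{16}+C\gamma\Big)\frac{\tau F}\kappa .$$

Substituting (11), (13) and (15), and bounding $p\nu$ by (9), yields

$$\mathbb EF^+\le F-\Big(\frac12-C\gamma\Big)pY-\Big(\frac38-C\gamma\Big)\frac{\tau F}{\kappa}.$$

Choose $\gamma$ so that $C\gamma\le1/8$, and iterate over rounds. ∎

## Appendix D: Proof of Theorem 2

### A. Upper Bound

If $c=K$, the synchronized schedule is P2FMS with one shared step and shared noise level $\sigma_\omega^2/E$. Theorem 1 applies with $\Gamma=\Gamma_0$.

If $c<K$, take $N=\lceil J_\theta+J_\omega\rceil$. The number of selections of a client in a window is binomial with mean at least $8(N+\ln2K)$. By the Chernoff bound, it is below $2N$ with probability at most $1/(2K)$. A window therefore succeeds with probability at least $1/2$, independently of the gradient samples.

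A successful window is one fully participating round with $NE_l$ personal steps, one shared step and shared noise level $\sigma_\omega^2/(NE)$. Its value of $\Gamma$ is at most 2. Use the learning rates of Theorem 1 for this round, with $\tau=\gamma/2$. Each window then multiplies the expected loss by at most $1-\gamma/(16\kappa_\omega)$, which proves (7).

Under (c), the term $\ln(2K)/p$ is $O(\Gamma_0)$. It remains to prove $R_\epsilon\ge\kappa_\omega\Gamma_0\ln(1/\epsilon)/C$.

### B. A Family of PL Chains

Fix a smooth nonincreasing function $\psi$ that equals 1 on $[0,\frac14]$ and 0 on $[\frac12,\infty)$. For a unit vector $u\in\mathbb R^d$, define

$$G_u(z)=\psi(\|z-u\|),\qquad S_u(z)=2+\arctan(\langle u,z\rangle-1),\qquad Q_u(z)=\tfrac12\|z\|^2+\tfrac32-S_u(z).$$

The first two derivatives of $G_u$ and $S_u$ are bounded independently of $d$, and $0<S_u<4$. Since $|\arctan''|<2/3$, the function $Q_u$ is $\frac13$-strongly convex. Its minimum is $Q_u(u)=0$.

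*Lemma 3:* Let $u_1,\dots,u_N$ be unit vectors, and let positive weights satisfy $w_{j+1}\le2w_j$. Put $Q_j=Q_{u_j}$ for $j<N$, and let $Q_N$ be any differentiable $\frac14$-strongly convex function. Let $M\ge0$ be $C^1$ on $[0,1]\times[0,4]$, with $M(1,\cdot)=0$, $\partial_1M\le0$ and $\|\nabla M\|\le C$. Define

$$P(z)=\sum_{j=1}^Nw_jQ_j(z_j)+\sum_{j=2}^Nw_jM\big(G_{u_{j-1}}(z_{j-1}),S_{u_j}(z_j)\big).$$

Then $\min P=w_N\min Q_N$ and $P-\min P\le C\,\Xi\,\|\nabla P\|_*^2$, where

$$\|g\|_*^2=\sum_j\frac{\|g_j\|^2}{w_j},\qquad \Xi=\max_i\frac1{w_i}\sum_{j\ge i}w_j .$$

*Proof:* Let $P_0$ be the first sum. We have $P\ge P_0$, with equality at the minimizer of $P_0$. This gives the minimum. Strong convexity gives $P_0-\min P\le2\|\nabla P_0\|_*^2$.

If $\|z_{j-1}-u_{j-1}\|\le\frac14$, the $j$th term of the second sum vanishes together with its gradient. If this holds for all $j\ge2$, the claim follows. Otherwise let $i<N$ be the first index with $\|z_i-u_i\|>\frac14$. The remaining terms of the second sum involve only blocks $j\ge i$, so

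$$P-P_0\le C\Xi w_i,\qquad \|\nabla P-\nabla P_0\|_*^2\le C\Xi w_i .$$

Hence $P-\min P\le4\|\nabla P\|_*^2+C\Xi w_i$. Both $\partial_1M$ and $\psi'$ are nonpositive, so

$$\langle\nabla_iP,z_i-u_i\rangle\ge w_i\langle\nabla Q_i(z_i),z_i-u_i\rangle\ge\frac{w_i}3\|z_i-u_i\|^2 .$$

Thus $\|\nabla_iP\|\ge w_i/12$, and $w_i\le144\|\nabla P\|_*^2$. ∎

### C. The Hard Instance

*1) One link.* Let $\lambda=\max\{1,48\sup\|\nabla^2G_u\|\}$. For an integer $m\ge1$, put

$$w_j=\lambda\max\{1/m,\,2^{j-2m}\},\qquad 1\le j\le2m.$$

Then $w_{2m}=\lambda$, $\sum_jw_j\le4\lambda$ and $\Xi\le4m$. Also $w_j=\lambda/m$ for $j\le m$. For unit vectors $v_1,\dots,v_{2m}$, set

$$P(z)=\sum_{j=1}^{2m}w_j\Big[\tfrac12\|z_j\|^2+\tfrac32-g_jS_{v_j}(z_j)\Big],\qquad g_1=1,\quad g_j=G_{v_{j-1}}(z_{j-1}).$$

This is the chain of Lemma 3 with $M(g,\beta)=(1-g)\beta$ and last function $Q_{v_{2m}}$. For $a\in[0,1]$ and a unit vector $u$, define

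$$\ell(a,y,x)=a^2P(y/a)+Q_u(x)+\big(1-G_{v_{2m}}(y_{2m})\big)S_u(x)\ \ge0. \tag{16}$$

At $a=0$, the first term means its limit $\frac12\sum_jw_j\|y_j\|^2$.

Fix $a>0$ and $\beta=S_u(x)$. As a function of $y$, the link is a constant plus $a^2\tilde P(y/a)$. Here $\tilde P$ is $P$ with its last function replaced by

$$Q_{v_{2m}}(z)+\frac{\beta}{\lambda a^2}\big(1-G_{v_{2m}}(az)\big).$$

This function is $\frac14$-strongly convex by the choice of $\lambda$. Lemma 3 gives

$$\ell-\min_y\ell\le Cm\|\nabla_y\ell\|_*^2,\qquad \min_y\ell=Q_u(x)+\bar M(a,S_u(x)), \tag{17}$$

where, with $v=v_{2m}$,

$$\bar M(a,\beta)=\min_{\xi}\big\{\lambda a^2Q_v(\xi/a)+\beta(1-G_v(\xi))\big\}.$$

At $a=0$ the link is separable in $y$ with $w_j/4$-strongly convex terms, so (17) holds there too. By rotation invariance, $\bar M$ does not depend on $v$.

We check that $\bar M$ satisfies the hypotheses of Lemma 3. Clearly $\bar M\ge0$ and $\bar M(1,\cdot)=0$. The minimizer is unique, so by symmetry it has the form $\xi=tv$. Both terms are nonincreasing for $t\le a$ and nondecreasing for $t\ge1$, so $t\in[a,1]$.

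By Danskin's theorem, $\bar M$ is $C^1$, with $\partial_\beta\bar M\in[0,1]$ and

$$\partial_a\bar M=\lambda a\Big[-1-2\arctan\rho+\frac{1+\rho}{1+\rho^2}\Big],\qquad \rho=\frac ta-1\ge0 .$$

This derivative is bounded and tends to 0 as $a\to0$. It is nonpositive because $\rho/(1+\rho^2)\le\arctan\rho$.

*2) The clients.* For an integer $n\ge1$, set

$$I=\Big\lceil\frac n2\ln\frac1\epsilon\Big\rceil,\qquad T=I+2n,\qquad W_i=e^{-i/n}.$$

Client $k$ *owns* the links $i\in\{1,\dots,T\}$ with the same parity as $k$. Let $K_k$ be the number of clients of that parity, so that $1\le K/K_k\le3$. Define

$$\mathcal L_k=\frac K{K_k}\sum_{i\text{ owned by }k}W_i\,\ell_{k,i}(a_i,y_{k,i},x_i),\qquad a_1=1,\quad a_i=G_{u_{i-1}}(x_{i-1}).$$

The link $\ell_{k,i}$ uses the vectors $u_i$ and $v_{k,i,1},\dots,v_{k,i,2m}$. All these vectors are drawn independently and uniformly from the unit sphere. The blocks of $\omega$ are $\sqrt{W_i}\,x_i$, and the blocks of $\theta^k$ are $\sqrt{W_iw_j}\,y_{k,i,j}$. The initial point is the origin, where $F_0\le Cn$.

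By (17), the first inequality of (2) holds with $\mu_\theta=1/(Cm)$, and

$$H=\sum_{i=1}^TW_iQ_{u_i}(x_i)+\sum_{i=2}^TW_i\bar M\big(G_{u_{i-1}}(x_{i-1}),S_{u_i}(x_i)\big). \tag{18}$$

This chain has $\Xi\le2n$. Lemma 3 gives $\min H=0$ and $\|\nabla_\omega H\|^2\ge H/(Cn)$.

*3) Smoothness.* For $0<a\le1$, the functions $aG_v(y/a)$ and $aS_v(y/a)$ of $(a,y)$ have value $O(a)$, gradient $O(1)$ and Hessian $O(1/a)$. This uses the bounded support of $G_v$ and the boundedness of $t\arctan'(t-1)$ and $t^2\arctan''(t-1)$.

Each nonquadratic term of $a^2P(y/a)$ is $w_j$ times a product of two such factors, one of which is simply $a$ when $j=1$. The product has gradient $O(a)$ and Hessian $O(1)$, so it extends to $a=0$ with Lipschitz gradient. Its gradient is bounded, so it remains smooth after substituting $a=a_i$.

Since $w_j\le2w_{j-1}$ and $\sum_jw_j\le4\lambda$, the first-order Taylor remainder of link $i$ is at most

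$$C\Big(\|\Delta x_{i-1}\|^2+\|\Delta x_i\|^2+\sum_jw_j\|\Delta y_{k,i,j}\|^2\Big)$$

in absolute value. Multiplying by $W_i\le W_{i-1}$ and summing shows that $\mathcal L_k$ is jointly $L$-smooth in $(\omega,\theta^k)$, for an absolute constant $L$.

Together with Lemma 1, this verifies Assumptions 1–3 with $n=\lfloor\kappa_\omega/C\rfloor$ and $m=\lfloor\kappa_\theta/C\rfloor$. Rescaling the blocks gives any prescribed $L_\omega$ and $L_\theta$.

### D. The Oracle

Call each block a *node*. The nodes of link $i$ at client $k$ form the path

$$x_{i-1}\to y_{k,i,1}\to\cdots\to y_{k,i,2m}\to x_i .$$

For $i=1$ the path starts at $y_{k,1,1}$.

The *gate* of a node is the function $G$ of its hidden vector. It is evaluated at $x_i$ for a shared node, at $y_{k,i,j}/a_i$ for $j<2m$, and at $y_{k,i,2m}$ for the last personal node. When $a_i=0$, the gates with $j<2m$ are taken to be zero. A query *hits* a node if that node's gate is nonzero.

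The *pull* of a node is the term of the loss gradient that contains $\nabla S$ of its hidden vector, after expanding $Q_u$ in (16). A pull vanishes unless the query hits the node's predecessor, when there is one. In the coordinates $(\omega,\theta^k)$, its squared norm is at most $9W_i$ for $x_i$ and at most $9W_iw_j$ for $y_{k,i,j}$.

Within the queried group (personal or shared), let $\pi$ be the last nonzero pull, ordered by $i$ and then by $j$. The oracle draws $U$ uniformly from $[0,1]$. It returns the gradient with $\pi$ replaced by $\pi\mathbf 1_{U\le q}/q$, where

$$q=\frac{\|\pi\|^2}{\|\pi\|^2+2\sigma^2L\,\mathcal L_k} \tag{19}$$

and $\sigma$ is the noise level of that group. If all pulls in the group vanish, it returns the exact gradient. This oracle satisfies Assumption 4. A query *reveals* a node if its answer contains a nonzero multiple of that node's nonzero pull.

Fix an algorithm with $R$ rounds. The *past* of a query consists of all queries in earlier rounds and the same client's earlier queries in its round. Treat the output as a last query, with every other query in its past.

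*Lemma 4:* For large enough $d$, the following event $\mathcal E$ has probability at least $3/4$: every query that hits a node has in its past a query that reveals the node.

*Proof:* Let $N_0=RK(E+E_l)+1$ bound the number of queries. Fix a node with hidden vector $u$, and condition on all other randomness.

An answer depends on $u$ in two ways: through the inner product of $u$ with the queried block, and through explicit multiples of $u$. Such a multiple occurs only if the query hits or reveals the node. Consider a modified run in which these multiples are deleted from all answers.

In the modified run, each query depends on $u$ only through earlier inner products. Orthonormalize the queried blocks in order. Given the previous inner products, the component of $u$ orthogonal to the previous blocks is rotationally symmetric. Each new coordinate of $u$ therefore has second moment at most $1/(d-N_0)$. The projection $\Pi$ onto the span of all queried blocks satisfies $\mathbb E\|\Pi u\|^2\le N_0/(d-N_0)$.

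A hit places $u$ within distance $1/2$ of this span, so that $\|\Pi u\|^2\ge3/4$. By Markov's inequality, the modified run hits the node with probability at most $4N_0/(3(d-N_0))$.

If $\mathcal E$ fails at this node in the true run, choose a violating query with no violating query in its past. Its past neither hits nor reveals the node. By induction along that past, the modified run makes the same query and also hits the node. A union bound over the nodes proves the lemma. ∎

### E. Counting Rounds

On $\mathcal E$, follow predecessors backwards from a query that hits a node or gives it a nonzero pull. The query's past must contain reveals of all earlier nodes on a path to that node, in order. In particular, a hit or nonzero pull at a node beyond $x_i$ requires a past reveal of $x_i$.

Suppose that $\mathcal E$ holds and $x_I$ is revealed. Let $r_i$ be the first round that reveals $x_i$, and put $r_0=0$. Fix $i\le I$. Choose a query $A$ in round $r_i$ that reveals $x_i$ and has no such reveal in its past. Let $k$ be its client.

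At $A$ and at all earlier queries of client $k$, the gates and pulls beyond $x_i$ vanish. By (16), each of the links $i+2,i+4,\dots,i+2n$ then has value at least $3/2$. Hence $\mathcal L_k\ge nW_i/C$ at these queries.

For each $j\le m$, consider the first query that reveals $y_{k,i,j}$. These $m$ queries are distinct and lie in the past of $A$. At each of them, the revealed node carries the last nonzero personal pull. Similarly, $x_i$ carries the last nonzero shared pull at $A$. By (19), the corresponding uniform variables satisfy

$$U\le q_\theta:=\frac1{1+\sigma_\theta^2nm/C}\qquad\text{and}\qquad U\le q_\omega:=\frac1{1+\sigma_\omega^2n/C},$$

respectively.

All these queries occur in rounds $(r_{i-1},r_i]$. Indeed, for $i\ge2$ their past contains a reveal of $x_{i-1}$. Client $k$ does not own link $i-1$, so that reveal belongs to an earlier round.

Draw the variables $U$ in advance for every round, client and query slot. Call an interval of rounds *productive* if both of the following hold:

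- one client has at least $m$ personal slots with $U\le q_\theta$, in rounds of the interval in which it is selected;
- some selected client has a shared slot in the interval with $U\le q_\omega$.

We have shown that revealing $x_I$ on $\mathcal E$ requires $I$ disjoint productive intervals. Put $\Lambda=E_lq_\theta$, so that $m/\Lambda\ge J_\theta/C$, and let

$$t=\Big\lfloor\max\Big\{\frac{m}{8p\Lambda},\frac1{2cEq_\omega}\Big\}\Big\rfloor .$$

We claim that a fixed interval of $t$ rounds is productive with probability at most $1/2$. If $t\le1/(2cEq_\omega)$, this follows from a union bound over the shared slots.

Otherwise $t\le m/(8p\Lambda)$. Let $Z$ count the qualifying personal slots of one client in the interval. We treat the three cases of the theorem in turn.

- Under (a), $Z\le tE_l<m$.
- Under (b), take $s=1/2$. Then $\mathbb Ee^{sZ}\le e^{2st\Lambda}$.
- Under (c), take $s=1/(2\max\{1,\Lambda\})$. Then $\mathbb Ee^{sZ}\le\big(1+p(e^{2s\Lambda}-1)\big)^t\le e^{4stp\Lambda}$.

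In the last two cases, $\Pr(Z\ge m)\le e^{-sm/2}\le1/(2K)$ once $C_0$ is large enough. A union bound over clients proves the claim. Since $p=1$ or $J_\theta\ge1$, we also have $t+1\ge\Gamma_0/C$.

Cut an infinite sequence of rounds greedily into shortest productive intervals. Their lengths are independent, and each is at least $t+1$ with probability at least $1/2$. With probability at least $1/2$, the first $I$ lengths therefore sum to at least $I(t+1)/2$. No other choice of $I$ disjoint productive intervals ends earlier.

Now suppose $R<I(t+1)/2$. With probability at least $1/4$, the event $\mathcal E$ holds and $x_I$ is not revealed. The output then hits no $x_i$ with $i\ge I$, so $Q_{u_i}(x_i)\ge1/96$ for all these $i$. By (18),

$$\mathbb EH(\hat\omega)\ge\frac{n\,e^{-I/n}}{C}\ge\frac{\sqrt\epsilon}{C}F_0>\epsilon F_0,$$

where the last inequality holds for large $C_0$. The expectation includes the hidden vectors, so some fixed choice of them gives the same strict inequality. Consequently,

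$$R_\epsilon\ge\frac{I(t+1)}2\ge\frac{\kappa_\omega\Gamma_0}{C}\ln\frac1\epsilon. \qquad∎$$

*Remark:* Let every client own every link, and drop the factor $K/K_k$. Then $h_k=H$, so the client-wise PL inequalities of [1] hold as well. The same lower bound applies to all algorithms that, like P2FMS, make their personal queries before their shared queries in each round. For them, a reveal of $x_{i-1}$ in the past of a personal query again belongs to an earlier round, which is the only place where parity was needed.
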